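# Reinforcement Learning with Small Memory: Is the Q-Table Necessary?

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-free reinforcement learning algorithms store a number for every state-action pair, although the policy they seek has only one entry per state. We show that this table can be discarded without losing sample optimality. Consider a discounted Markov decision process with $S$ states, $A$ actions and effective horizon $H$, accessed through a simulator. For every $\varepsilon\le 1$, we find an $\varepsilon$-optimal policy with $\tilde O(SAH^3/\varepsilon^2)$ samples and $\tilde O(S)$ words of memory. Both bounds are optimal up to logarithmic factors, whereas earlier sample-optimal algorithms store $\Omega(SA)$ words. The algorithm keeps accurate estimates only for small random pools of actions, which it redraws on several time scales. For online episodic learning, we give an algorithm that stores five numbers per state and step and has regret $\tilde O(H^2\sqrt{SAK})$ over $K$ episodes. This is optimal in $S$, $A$ and $K$, and a factor $\sqrt H$ above the minimax rate.

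## 1 Introduction

Reinforcement learning (RL) seeks a good policy for a Markov decision process (MDP) whose dynamics are observed only through samples. Value-based methods approximate the iteration

$$V_t(s)=\max_{a}\big\{r(s,a)+\gamma\,\mathbb E[V_{t-1}(s')\mid s,a]\big\}.$$

Each iteration has two parts: (1) estimating the expectations and (2) maximizing over actions. Model-based methods obtain the expectations from a stored estimate of the transition matrix. Model-free methods, such as Q-learning, store a *Q-table* with one entry per state-action pair. This saving in memory is what formally defines a model-free algorithm [Strehl et al., 2006; Jin et al., 2018], and it is now known to be compatible with minimax sample complexity.

### 1.1 Learning without a Q-Table

The size of the Q-table is usually treated as the floor for memory. For example, Li et al. [2021] regard it as essentially unimprovable, since the optimal Q-function already takes that much space. However, a learner only needs to find a policy, which is smaller by a factor $A$. This matters when actions are numerous, as with combinatorial choices or discretized controls.

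A maximum can be computed without a table by estimating the actions one at a time and remembering the best. The drawback is that all other estimates are lost. Value iteration takes about $H$ iterations, and paying for accurate estimates in each of them costs $SAH^4/\varepsilon^2$ samples. Known methods reach the optimal $SAH^3/\varepsilon^2$ by carrying information about every action from one iteration to the next. Online algorithms also use the table to remember which actions have been explored. We therefore ask:

> Can RL remain statistically optimal when its memory is only as large as a policy?

Table 1 compares our answers with earlier results.

| Setting | Method | Memory | Samples or regret |
|---|---|---|---|
| Simulator | Agarwal et al. [2020] | empirical model | $SAH^3/\varepsilon^2$ |
| Simulator | Sidford et al. [2018]; Jin et al. [2024] | $SA$ | $SAH^3/\varepsilon^2$ |
| Simulator | Phased Q-learning (Remark 4) | $S$ | $SAH^4/\varepsilon^2$ |
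| Simulator | **Theorem 2** | $S$ | $SAH^3/\varepsilon^2$ |
| Online | Jin et al. [2018] | $SAH$ | $H^2\sqrt{SAK}$ |
| Online | Zhang et al. [2020]; Li et al. [2021] | $SAH$ | $H^{3/2}\sqrt{SAK}$ |
| Online | **Theorem 6** | $SH$ | $H^2\sqrt{SAK}$ |

*Table 1: Leading terms, without logarithmic factors, for $\varepsilon\le1$. Memory is counted in words.*

### 1.2 Related Works

**Sample-optimal tabular RL.** With a simulator, $\tilde\Omega(SAH^3/\varepsilon^2)$ samples are necessary regardless of memory [Azar et al., 2013; Sidford et al., 2018]. Plain Q-learning needs an additional factor $H$ [Li et al., 2024]. Variance reduction removes this factor by storing an accurate reference estimate for every pair [Sidford et al., 2018; Wainwright, 2019; Jin et al., 2024]. These are the works closest to ours. We use the monotone updates, error-halving epochs and reference estimates of Sidford et al. [2018], and the total variance bound of Azar et al. [2013]. In the online setting the minimax regret is $\tilde\Theta(H^{3/2}\sqrt{SAK})$ for large $K$, and it is attained with a Q-table [Zhang et al., 2020; Domingues et al., 2021].

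**Learning with limited memory.** Stochastic bandits admit near-optimal algorithms that remember a constant number of arms [Liau et al., 2018; Assadi and Wang, 2020]. There the mean of each arm is fixed. In an MDP, the estimated worth of a discarded action changes whenever the values of its successor states change. For prediction with expert advice, Peng and Zhang [2023] stack learners on several time scales, so that each level shrinks the range of losses seen by the next. Our hierarchy follows this principle.

**Sampled maximization and sampled constraints.** Van de Wiele et al. [2020] and Fourati et al. [2024] maximize over random action subsets to reduce the time of a Q-learning step, while still representing the whole Q-function. Kim et al. [2025] judge an inexact maximizer in Bayesian optimization by its accumulated error, and we use the same kind of accounting for Bellman updates. Sampling state-action pairs amounts to sampling constraints of the Bellman linear program [de Farias and Van Roy, 2004]. We reweight constraints as in Clarkson [1995], recompute the weights from stored solutions as in Assadi et al. [2019], and stop once each constraint is rarely violated, as in Assadi [2024]. Those algorithms read constraints exactly. Here, the cost of reading a constraint grows with the precision required.

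### 1.3 Our Contributions

- We give a simulator-based algorithm with minimax sample complexity, running time of the same order up to logarithms, and $\tilde O(S)$ memory. To our knowledge, it is the first sample-optimal algorithm whose memory is sublinear in $A$.
- We introduce a hierarchy of random action pools whose maximization error, averaged over $n$ iterations, decays as $n^{-1/2}$. This is the rate one would get by remembering and averaging the samples of every action.
- We give a deterministic online algorithm with $O(SH)$ memory, constant time per step and regret $\tilde O(H^2\sqrt{SAK})$. The bound has no lower-order term and matches the leading term of Q-learning with Bernstein bonuses [Jin et al., 2018]. We do not close the remaining factor $\sqrt H$.

## 2 Preliminaries

### 2.1 Problem Setup and Notations

**Simulator setting.** The MDP has $S$ states, $A$ actions and discount factor $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. A query to a pair $z=(s,a)$ returns its reward $r_z\in[0,1]$ and an independent next state $s'\sim P_z$. For $V\in\mathbb R^S$, write

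$$QV(z)=r_z+\gamma P_zV,\qquad \sigma_z(V)=\sqrt{\operatorname{Var}_{s'\sim P_z}\big(\gamma V(s')\big)}.$$

Let $V^\pi$ be the value of a deterministic policy $\pi$, and let $V^*$ be the optimal value. The policy is $\varepsilon$-optimal if $V^\pi\ge V^*-\varepsilon$. Vector inequalities are entrywise.

**Online setting.** There are $K$ episodes of length $H$, with step-dependent transitions $P_h$ and rewards $r_h(s,a)\in[0,1]$. In episode $k$, the learner follows a policy $\pi^k$ from an arbitrary initial state $s^k_1$ and sees only its own trajectory. The optimal value functions are $V_h^*$ and $Q_h^*$, and

$$\operatorname{Reg}_K=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big).$$

**Memory.** A word holds one index or one scalar, and we analyze exact arithmetic. Our algorithms never pack several quantities into a word. All storage is counted, including any rewards or samples that are kept. Logarithms are natural unless a base is given, and $\tilde O$ hides polylogarithmic factors in all parameters.

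### 2.2 Monotone Value Iteration

Call $(V,\pi)$ **$D$-admissible** if

$$0\le V(s)\le QV(s,\pi(s))\quad\text{for all }s,\qquad\text{and}\qquad V^*\le V+D.$$

Iterating the first condition gives $V\le V^\pi\le V^*$, so $\pi$ is $D$-optimal. The zero vector with any policy is $H$-admissible.

An *epoch* starts from a $D$-admissible $(V_0,\pi_0)$ and runs for $T$ iterations. Iteration $t$ copies $(V_{t-1},\pi_{t-1})$ into $(V_t,\pi_t)$ and then processes *offers*. An offer is a number $q$ attached to a pair $(s,a)$. If $q>V_t(s)$, we set $V_t(s)\leftarrow q$ and $\pi_t(s)\leftarrow a$.

The offer is *valid* if $q\le QV_{t-1}(s,a)$. As long as all offers are valid, induction on $t$ gives

$$V_t(s)\le QV_{t-1}(s,\pi_t(s))\le QV_t(s,\pi_t(s)),\qquad V_0\le V_{t-1}\le V_t\le V^*. \tag{1}$$

## 3 Optimal Sample Complexity through Random Action Pools

### 3.1 Average Shortfall

Fix an epoch, and assign each pair the noise scale

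$$w_z=\sigma_z(V_0)+b,\qquad b=\sqrt H+D.$$

These scales are never stored. They are estimated afresh when needed. For an interval $I$ of iterations, let $V_I^-$ and $V_I^+$ be the averages of $V_{t-1}$ and of $V_t$ over $t\in I$. The **average shortfall** against $z=(s,a)$ is

$$g_I(z)=\frac1{|I|}\sum_{t\in I}\frac{QV_{t-1}(z)-V_t(s)}{w_z}=\frac{QV_I^-(z)-V_I^+(s)}{w_z}.$$

Exact value iteration has $g_I\le0$. The second expression shows that two stored vectors, together with $V_0$, suffice to estimate the past shortfall against any pair. Only the average over the whole epoch needs to be small.

**Lemma 1.** *Suppose that $(V_0,\pi_0)$ is $D$-admissible, all offers are valid, and $T\ge4H$. If $g_{\{1,\dots,T\}}(z)\le D/(12bH)$ for every $z$, then $(V_T,\pi_T)$ is $(D/2)$-admissible.*

### 3.2 Random Pools on Several Time Scales

Given $\varepsilon\in(0,H)$ and $\delta\in(0,1)$, set

$$F=\max\{8,\lceil4\log(SA)\rceil\},\quad R=F^2,\quad L=\lceil\log_R(4H)\rceil,\quad T=R^L,$$

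$$E=\lceil\log_2(H/\varepsilon)\rceil,\qquad \iota=\log\frac{10ETSA(R+L)}{\delta}.$$

Thus $4H\le T\le4HR$. With a universal constant $C_0$, the pool size and the batch size are

$$N=\min\{SA,\lceil C_0F(S\log F+\iota)\rceil\},\qquad m=\lceil4608\,HT\iota\rceil.$$

For $\ell=0,\dots,L$, divide the epoch into consecutive *$\ell$-blocks* of $R^\ell$ iterations. The target shortfall on an $\ell$-block is

$$\eta_\ell=\frac{D}{6b\sqrt H\,F^\ell}.$$

A *level-$\ell$ probe* of $z$ takes $n_\ell=\lceil36R\iota/\eta_\ell^2\rceil$ fresh samples. For each vector $V$ in a given list, it returns the sample mean $\widehat QV(z)$ of $r_z+\gamma V(s')$. It also returns $\widehat w_z=\widehat\sigma+b$, where $\widehat\sigma^2$ is the unbiased sample variance of $\gamma V_0(s')$. A probe needs only running sums.

Level 0 sweeps through all pairs at low precision in every iteration. Each level $\ell\ge1$ keeps a pool $B_\ell$ of $N$ pairs with more precise estimates. The pool favors pairs against which recent updates fell short, as measured by

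$$\phi_\ell(y)=\min\Big\{1,\ \max\Big\{0,\ \frac{y-\eta_\ell/2}{\eta_{\ell-1}}\Big\}\Big\}.$$

> **Algorithm 1: One epoch.** Input: $V_0,\pi_0,D$.
>
> For $t=1,\dots,T$:
> 1. For every $\ell\in\{1,\dots,L\}$ such that an $(\ell-1)$-block starts at $t$, replace $B_\ell$ using Algorithm 2.
> 2. Set $(V_t,\pi_t)\leftarrow(V_{t-1},\pi_{t-1})$.
> 3. For each pair $z$ in turn, run a level-0 probe with $V_{t-1}$ and offer $\widehat QV_{t-1}(z)-\eta_0\widehat w_z/4$.
> 4. For every $\ell$ and every $(z,c)\in B_\ell$, draw $s_1',\dots,s_m'\sim P_z$ and offer $c+\frac\gamma m\sum_{i=1}^m(V_{t-1}-V_0)(s_i')$.
>
> Return $(V_T,\pi_T)$.

> **Algorithm 2: Redrawing the pool of level $\ell$.**
>
> Let $I_1,\dots,I_{j-1}$ be the completed $(\ell-1)$-blocks of the current $\ell$-block. For each $z=(s,a)$ in turn:
> 1. Run a level-$\ell$ probe with $V_0,V_{I_1}^-,\dots,V_{I_{j-1}}^-$.
> 2. Set $\widehat g_i=\big(\widehat QV_{I_i}^-(z)-V_{I_i}^+(s)\big)/\widehat w_z$ for $i<j$, and $\widehat\Phi(z)=\exp\sum_{i<j}\phi_\ell(\widehat g_i)$.
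> 3. Form the entry $\big(z,\ \widehat QV_0(z)-\eta_\ell\widehat w_z/4\big)$, and give it an independent exponential key of rate $\widehat\Phi(z)$.
> 4. Keep only the $N$ entries with the smallest keys so far.
>
> Return these $N$ entries.

Steps 3 and 4 of Algorithm 2 are weighted reservoir sampling [Efraimidis and Spirakis, 2006]. Moving up one level makes a sweep $R$ times more expensive and, above level 1, $R$ times less frequent. All levels therefore cost the same up to logarithmic factors.

### 3.3 Sample and Memory Bounds

**Theorem 2.** *Start from $V=0$ and run $E$ epochs of Algorithm 1, with $D=H,H/2,H/4,\dots$ With probability at least $1-\delta$, the final policy is $\varepsilon$-optimal. The algorithm uses $O(S\iota^3)$ words of memory. Its number of samples and its running time are*

$$\tilde O\Big(\frac{SAH^3}{\varepsilon^2}+SAH^2+SH^3\Big).$$

*This is $\tilde O(SAH^3/\varepsilon^2)$ whenever $\varepsilon\le\sqrt{\min\{A,H\}}$, and in particular for all $\varepsilon\le1$.*

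**Remark 3.** The sample bound matches the lower bound recalled in Section 1.2. The memory bound is optimal up to logarithms among algorithms that finish with a deterministic policy in memory. To see this, let every state be absorbing, with one action of reward 1 and all others of reward 0. Each of the $A^S$ such MDPs has a different, unique $\varepsilon$-optimal policy, so $S\log_2A$ bits are needed.

**Remark 4.** Removing the pools and running step 3 of Algorithm 1 at level $L$ gives a monotone version of phased Q-learning [Kearns and Singh, 1998]. The same proof shows that it succeeds with $O(S)$ words and $\tilde O(SAH^4/\varepsilon^2)$ samples for $\varepsilon\le1$. The pools save the last factor $H$.

**Remark 5.** With a Q-table, Jin et al. [2024] use $\tilde O(SAH^3/\varepsilon^2+SAH^2)$ samples. Theorem 2 matches this for every $\varepsilon$ when $A\ge H$.

## 4 Regret Bounds with One Candidate Action per State

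In the online setting, call a pair $(h,s)$ a *node*. Each node stores an interval $[\underline V,\overline V]$ for $V_h^*(s)$, one candidate action, and two test statistics. It plays the candidate until there is evidence that the action is worse than the top of the interval or better than the bottom. The node shrinks its interval after rejecting all actions, or after finding one good action.

Set $\lambda=\log(3HK/\delta)$ and $\theta=\min\{1/(8H),\ \lambda\sqrt{SA/K}\}$.

> **Algorithm 3: Learning with one candidate action.**
>
> At each node $(h,s)$, initialize $\overline V=H-h+1$, $\underline V=0$, $a=1$ and $G^+=G^-=0$. Both bounds are zero at step $H+1$. On each visit to $(h,s)$:
> 1. Play $a$ and observe $r$ and $s'$. Let $\overline V{}',\underline V{}'$ be the bounds stored at $(h+1,s')$.
> 2. Set $\Delta=(\overline V-\underline V)/(4H)$ and
> $$\xi^+=\overline V-\Delta-r-\overline V{}',\qquad \xi^-=r+\underline V{}'-\underline V-\Delta.$$
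> 3. For both signs, add $\xi^\pm-\theta(\xi^\pm)^2$ to $G^\pm$.
> 4. If $G^->2\lambda/\theta$, set $\underline V\leftarrow\underline V+\Delta$ and $a\leftarrow1$.
> 5. Otherwise, if $G^+>2\lambda/\theta$, reject $a$. If $a<A$, set $a\leftarrow a+1$. If $a=A$, instead set $\overline V\leftarrow\overline V-\Delta$ and $a\leftarrow1$.
> 6. If either threshold was exceeded, reset $G^+$ and $G^-$ to zero.

Lowering an optimistic value only after a test goes back to Delayed Q-learning [Strehl et al., 2006]. Paired upper and lower values appear in Zanette and Brunskill [2019]. Allowing errors to grow by a factor $1+O(1/H)$ per step is a device of Jin et al. [2018].

**Theorem 6.** *Algorithm 3 stores five numbers per node and takes constant time per step. For every $K$, with probability at least $1-\delta$,*

$$\operatorname{Reg}_K\le100\,H^2\sqrt{SAK}\,\log(3HK/\delta).$$

**Remark 7.** The action set need not be stored. Suppose that it is $[0,1]^d$ and that each $Q_h^*(s,\cdot)$ is $\Lambda$-Lipschitz in the sup norm. Restricting to a regular grid of $n^d$ points loses at most $H\Lambda/n$ per episode. With $n=\lceil K^{1/(d+2)}\rceil$ and the other parameters fixed, Theorem 6 gives regret $\tilde O(K^{(d+1)/(d+2)})$, still with five numbers per node. This exponent is optimal even for bandits [Kleinberg et al., 2008].

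## 5 Conclusion

Given a simulator, minimax-optimal RL needs only as much memory as a policy, up to logarithmic factors. Online, memory of that size suffices for regret that is optimal in the numbers of states, actions and episodes. Two gaps remain. The online bound is a factor $\sqrt H$ above the minimax rate, and the simulator bound has additive terms that dominate when $\varepsilon>\sqrt{\min\{A,H\}}$. We have also not optimized the logarithmic factors in Theorem 2, which are large.

## Appendix A: Proofs of the Theoretical Statements

### A.1 Key Lemmas

**Lemma 8** (Hoeffding; Bernstein; Theorem 10 of Maurer and Pontil [2009]). *Take $n\ge2$ i.i.d. samples in $[0,M]$ with mean $\mu$ and standard deviation $\sigma$. Let $\widehat\mu$ be their mean and $\widehat\sigma^2$ their unbiased sample variance. Each of the following holds with probability at least $1-2e^{-\iota}$:*

$$|\widehat\mu-\mu|\le M\sqrt{\frac{\iota}{2n}},\qquad |\widehat\mu-\mu|\le\sigma\sqrt{\frac{2\iota}{n}}+\frac{2M\iota}{3n},\qquad |\widehat\sigma-\sigma|\le M\sqrt{\frac{2\iota}{n-1}}.$$

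**Lemma 9** (Haussler and Welzl [1987]; Blumer et al. [1989]). *There is a universal constant $C$ with the following property. Let $p$ be a distribution on a finite set, let $\mathcal R$ be a family of subsets of VC dimension at most $d$, and let $\rho\in(0,1/2]$. With probability at least $1-e^{-\iota}$, an i.i.d. sample from $p$ of size at least $C(d\log(1/\rho)+\iota)/\rho$ meets every $Y\in\mathcal R$ with $p(Y)>\rho$.*

**Lemma 10.** *Let $(\xi_i)$ be adapted, with $|\xi_i|\le H$ and conditional means $\mu_i$ given the past. If $0<\theta\le1/(2H)$, then with probability at least $1-e^{-\lambda}$, for all $n$,*

$$\sum_{i\le n}(\xi_i-\theta\xi_i^2)\le\sum_{i\le n}\mu_i+\frac\lambda\theta.$$

*Proof.* For $x\ge-1/2$ we have $e^{x-x^2}\le1+x$ [Cesa-Bianchi et al., 2007]. The conditional mean of $\exp(\theta\xi_i-\theta^2\xi_i^2)$ is therefore at most $1+\theta\mu_i\le e^{\theta\mu_i}$. Hence $\exp\big(\theta\sum_{i\le n}(\xi_i-\theta\xi_i^2-\mu_i)\big)$ is a nonnegative supermartingale starting at 1. Apply Ville's inequality. ∎

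### A.2 Error Halving under Small Average Shortfall

**Proof of Lemma 1.** By (1), it remains to show that $V^*\le V_T+D/2$. Fix an optimal policy $\pi^*$. Let $P$, $r$, $w$ and $\sigma$ collect $P_z$, $r_z$, $w_z$ and $\sigma_z(V^*)$ at the pairs $z=(s,\pi^*(s))$. The matrix $M=\sum_{i\ge0}(\gamma P)^i$ is nonnegative and has row sums $H$.

Since $\gamma PV^*=V^*-r$, we have, with entrywise squares,

$$\sigma^2=\gamma^2P(V^*)^2-(V^*-r)^2\le\gamma P(V^*)^2-(V^*)^2+2H.$$

Thus $M\sigma^2\le2H^2$, and Cauchy–Schwarz gives $M\sigma\le\sqrt2H^{3/2}$. The triangle inequality for standard deviations gives $w\le\sigma+D+b$. Therefore

$$Mw\le(\sqrt2+1)H^{3/2}+2HD\le3Hb.$$

Let $I=\{1,\dots,T\}$. We have $V_I^+-V_I^-=(V_T-V_0)/T\le D/T$. The hypothesis on $g_I$ now yields

$$V^*-V_I^-=M\big(r+\gamma PV_I^--V_I^-\big)\le\frac{HD}{T}+\frac{D}{12bH}\,Mw\le\frac D4+\frac D4.$$

Finally, $V_T\ge V_I^-$ by monotonicity. ∎

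### A.3 Value Iteration with Random Pools

Put $u_\ell=\eta_\ell/(2F)$ and $\rho=1/(52F)$. Since $D\le b$ and $F\ge8$,

$$u_\ell\le\frac{\eta_\ell}{16},\qquad u_\ell\sqrt H\le\frac1{12F^{\ell+1}},\qquad \sqrt{\frac{\iota}{n_\ell}}\le\frac{u_\ell}3. \tag{2}$$

For $\ell\ge1$, let $\mathcal R_\ell$ be the family of all sets

$$\{z=(s,a):\ Qv(z)-v'(s)>\eta_\ell w_z/2\},\qquad v,v'\in\mathbb R^S.$$

We require the random operations to satisfy three conditions.

- **(C1)** Every estimate from a level-$\ell$ probe satisfies $|\widehat QV(z)-QV(z)|\le u_\ell w_z$ and $|\widehat w_z-w_z|\le u_\ell\sqrt H\,w_z$.
- **(C2)** In step 4 of Algorithm 1, the term added to $c$ is within $\eta_Lb/16$ of $\gamma P_z(V_{t-1}-V_0)$.
- **(C3)** Every pool drawn at level $\ell$ meets each set in $\mathcal R_\ell$ that carries more than a fraction $\rho$ of the total weight $\widehat\Phi$ in that draw.

**Lemma 11.** *Until (C1) or (C2) first fails, every offer $q$ made for $z$ by level $\ell\ge0$ in iteration $t$ satisfies*

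$$QV_{t-1}(z)-\eta_\ell w_z/2\le q\le QV_{t-1}(z).$$

*Proof.* Let $\widehat w_z$ come from the probe that produced the offer or its pool entry. By (2), (C1) and (C2), the number $q+\eta_\ell\widehat w_z/4$ differs from $QV_{t-1}(z)$ by at most

$$\eta_\ell w_z/16+\eta_Lb/16\le\eta_\ell w_z/8.$$

Also $w_z/2\le\widehat w_z\le3w_z/2$. The term $\eta_\ell\widehat w_z/4$ therefore lies between $\eta_\ell w_z/8$ and $3\eta_\ell w_z/8$. ∎

The next lemma shows that the sampling weights can be reconstructed from fresh samples.

**Lemma 12.** *In Algorithm 2, let $\Phi_j(z)=\exp\sum_{i<j}\phi_\ell(g_{I_i}(z))$. Under (C1), $e^{-1}\Phi_j(z)\le\widehat\Phi(z)\le e\,\Phi_j(z)$ for every $z$.*

*Proof.* Write $\widehat g_i=\kappa y_i$ with $\kappa=w_z/\widehat w_z$. By (C1), (2) and $\ell\ge1$,

$$|y_i-g_{I_i}(z)|\le u_\ell,\qquad |\kappa-1|\le2u_\ell\sqrt H\le\frac1{6R}.$$

We claim that $|\phi_\ell(\kappa y)-\phi_\ell(y)|\le3|\kappa-1|$ for all real $y$. Both values are 0 when $y\le0$. Both are 1 when $y\ge3\eta_{\ell-1}$, since $\kappa\ge1/2$. In between, the claim holds because $\phi_\ell$ is $(1/\eta_{\ell-1})$-Lipschitz. Consequently,

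$$|\phi_\ell(\widehat g_i)-\phi_\ell(g_{I_i}(z))|\le\frac{3}{6R}+\frac{u_\ell}{\eta_{\ell-1}}=\frac1R.$$

The exponent contains fewer than $R$ such terms. ∎

**Lemma 13.** *If (C1)–(C3) hold throughout an epoch, then $g_I(z)\le\eta_\ell$ for every $\ell\le L$, every $\ell$-block $I$ and every $z$.*

*Proof.* We use induction on $\ell$. Every pair makes a level-0 offer in every iteration, so Lemma 11 gives the case $\ell=0$.

Let $\ell\ge1$, and let $I$ consist of the $(\ell-1)$-blocks $I_1,\dots,I_R$. Define

$$Y_j=\{z:\ g_{I_j}(z)>\eta_\ell/2\}.$$

This set belongs to $\mathcal R_\ell$, with $v=V_{I_j}^-$ and $v'=V_{I_j}^+$. Each member of the pool drawn for $I_j$ makes a level-$\ell$ offer in every iteration of $I_j$. By Lemma 11, the pool is disjoint from $Y_j$.

Condition (C3) holds for all sets of $\mathcal R_\ell$ at once, so it applies even though $Y_j$ depends on the pool. Hence $Y_j$ carries at most a fraction $\rho$ of $\widehat\Phi$. By Lemma 12, it carries at most a fraction $e^2\rho$ of $\Phi_j$.

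Passing from $\Phi_j$ to $\Phi_{j+1}$ multiplies the weights in $Y_j$ by at most $e$ and leaves the others unchanged. Thus

$$\sum_z\Phi_{j+1}(z)\le\big(1+(e-1)e^2\rho\big)\sum_z\Phi_j(z)\le e^{13\rho}\sum_z\Phi_j(z).$$

The initial total is $SA$, and each final weight is at most the final total. For every $z$, this gives

$$\sum_{j=1}^R\phi_\ell(g_{I_j}(z))\le\log(SA)+13\rho R.$$

By the induction hypothesis, $g_{I_j}(z)\le\eta_{\ell-1}$, so the cap at 1 in $\phi_\ell$ is inactive. It follows that $g_{I_j}(z)\le\eta_\ell/2+\eta_{\ell-1}\phi_\ell(g_{I_j}(z))$. Averaging over $j$, and using $\eta_{\ell-1}=F\eta_\ell$ and $R=F^2$, we obtain

$$g_I(z)\le\eta_\ell\Big(\frac12+\frac{\log(SA)}F+13\rho F\Big)\le\eta_\ell.\qquad∎$$

**Proof of Theorem 2.**

*Correctness.* We have $\eta_L=D/(6b\sqrt{HT})\le D/(12bH)$. By Lemmas 11, 13 and 1, an epoch satisfying (C1)–(C3) turns a $D$-admissible input into a $(D/2)$-admissible output. After $E$ such epochs, the policy is $\varepsilon$-optimal.

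*Failure probability.* We bound the probability that a given requirement is the first to fail. Before any failure, the input of the current epoch is admissible and all offers are valid. By (1), every probed vector then satisfies $0\le V_0\le V\le V^*\le V_0+D$. In particular, $\sigma_z(V)\le\sigma_z(V_0)+D\le w_z$.

For (C1), condition on the past and apply Lemma 8 with $M=H$. By (2) and $w_z\ge\sqrt H$, the errors of the mean and of the standard deviation are at most

$$\frac{\sqrt2}3u_\ell w_z+\frac2{27}Hu_\ell^2\le u_\ell w_z\qquad\text{and}\qquad\frac23Hu_\ell\le u_\ell\sqrt H\,w_z.$$

For (C2), the samples lie in $[0,D]$. Lemma 8 bounds the error by

$$D\sqrt{\frac{\iota}{2m}}\le\frac{D}{96\sqrt{HT}}=\frac{\eta_Lb}{16}.$$

For (C3), there is nothing to prove if $N=SA$. Otherwise, condition on the past and on all probes of the sweep, which fixes $\widehat\Phi$ and $\mathcal R_\ell$. View the keys as first arrival times of independent Poisson processes with rates $\widehat\Phi(z)$. The labels of successive arrivals are i.i.d. from the distribution proportional to $\widehat\Phi$, and the pool consists of the first $N$ distinct labels. It therefore contains an i.i.d. sample of size $N$. The members of $\mathcal R_\ell$ are positivity sets of functions in a vector space of dimension at most $2S+1$, so their VC dimension is at most $2S+1$. Lemma 9 applies when $C_0$ is large enough.

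Each requirement is thus the first to fail with probability at most $2e^{-\iota}$. An epoch has at most $3T$ sweeps of $SA$ probes, with at most $R+1$ estimates per probe. It also has at most $TLSA$ pool offers and $2T$ pool draws. This makes at most $5TSA(R+L)$ requirements per epoch. By the choice of $\iota$, the total failure probability is at most $\delta$.

*Memory.* We store $V_0$, the two latest iterates and the current policy. Level $\ell$ stores its pool and the vectors $V^\pm$ of at most $R$ sub-blocks of the current $\ell$-block, the last as running sums. A probe uses $O(R)$ further words. The total is $O(L(RS+N))=O(S\iota^3)$.

*Samples and time.* In one epoch, level $\ell$ makes at most $TR^{1-\ell}$ sweeps, and

$$n_\ell=O\big(R^{\ell+1}\iota H(1+H/D^2)\big).$$

Since $T\le4HR$, all probes of the epoch use $O\big(LR^3\iota\,SAH^2(1+H/D^2)\big)$ samples. The pool offers use $TLNm=\tilde O(SH^3)$ samples. The values of $D$ decrease geometrically and all exceed $\varepsilon$, so summing over epochs gives the stated bound.

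Each sample is processed in $O(R)$ time. Updating the running averages takes $O(LS)$ time per iteration, and a heap handles each key in $O(\log(2N))$ time. ∎

### A.4 Online Learning with One Candidate Action

At a node, a *run* is a maximal sequence of visits between resets of $G^\pm$. A *stage* is a maximal sequence of visits made with the same interval. Each stage contains at most $A$ runs.

The updates preserve $0\le\underline V\le\overline V\le H-h+1$, so $|\xi^\pm|\le H$. Identify a run by its first episode and its step $h$. Whether a later visit belongs to the run is known before its transition is drawn. We may therefore apply Lemma 10 to each of the at most $HK$ runs and to both signs. Let $\mathcal E$ be the event that all these inequalities hold. Its probability is at least $1-2HKe^{-\lambda}$.

**Lemma 14.** *On $\mathcal E$, every node satisfies $\underline V\le V_h^*(s)\le\overline V$ at all times. The total number of runs is $J\le5SAH^2\lambda$.*

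*Proof.* Suppose that the bounds have held at all nodes so far. During a run of action $a$, the conditional means of $\xi^+$ and $\xi^-$ are at most

$$\overline V-\Delta-Q_h^*(s,a)\qquad\text{and}\qquad V_h^*(s)-\underline V-\Delta,$$

respectively. If a statistic exceeds $2\lambda/\theta$, then on $\mathcal E$ its conditional means sum to more than $\lambda/\theta\ge1$. A run has at most $K$ visits, so the corresponding expression above exceeds $1/K$.

Hence $\underline V$ is raised only if $\underline V+\Delta<V_h^*(s)-1/K$. Likewise, $\overline V$ is lowered only after every action has been rejected in the current stage, which implies $\overline V-\Delta>V_h^*(s)+1/K$. In both cases the bounds remain valid, and the new width exceeds $1/K$.

The width starts at most $H$ and is multiplied by $1-1/(4H)$ after each completed stage. A node therefore has at most $4H\log(HK)+1\le5H\lambda$ stages. There are $SH$ nodes and at most $A$ runs per stage. ∎

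**Proof of Theorem 6.** If $\lambda\sqrt{SA/K}>1/(8H)$, then $\operatorname{Reg}_K\le HK\le8H^2\lambda\sqrt{SAK}$. So assume that $\theta=\lambda\sqrt{SA/K}\le1/(8H)$, and work on $\mathcal E$.

Unmarked sums below range over all episodes and steps. Bounds are read before the update at that visit, so the primed bounds at one step equal the unprimed bounds at the next. Put

$$X=\sum\big((\xi^+)^2+(\xi^-)^2\big),\qquad \Gamma=\theta X+\frac{6J\lambda}\theta.$$

A single visit increases either statistic by at most $H\le\lambda/\theta$. Every run, finished or not, therefore satisfies

$$\sum_{\text{run}}\xi^\pm\le\theta\sum_{\text{run}}(\xi^\pm)^2+\frac{3\lambda}\theta.$$

The right side is nonnegative. For any coefficients $c^\pm\in[0,1]$ that are constant on each run, we get

$$\sum(c^+\xi^++c^-\xi^-)\le\Gamma. \tag{3}$$

We apply (3) three times.

*Widths.* Let $W_h$ be the sum of $\overline V-\underline V$ over all visits at step $h$, with $W_{h}=0$ for $h=H+1$. Let $\Xi_h$ be the sum of $\xi^++\xi^-$ over the same visits, and let $\beta=1-1/(2H)$. The definitions give $\Xi_h=\beta W_h-W_{h+1}$, so

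$$W_h=\sum_{j=h}^H\beta^{-(j-h+1)}\,\Xi_j.$$

Since $\beta^{-H}\le2$, inequality (3) gives $W_h\le2\Gamma$. Consequently,

$$\sum\Delta=\frac1{4H}\sum_{h=1}^HW_h\le\frac\Gamma2. \tag{4}$$

*Squared errors.* The numbers $y^+=\overline V-\Delta$ and $y^-=H-\underline V-\Delta$ lie in $[0,H]$ and are constant on runs. Apply the identity $(y-x)^2=2y(y-x)+x^2-y^2$, first with $x=r+\overline V{}'$ and then with $x=H-r-\underline V{}'$. This gives

$$(\xi^+)^2\le2y^+\xi^++(\overline V{}')^2-\overline V^2+2H+2H\Delta,$$

$$(\xi^-)^2\le2y^-\xi^-+(H-\underline V{}')^2-(H-\underline V)^2+2H\Delta.$$

Within an episode, the differences of squares telescope to at most $0$ and $H^2$, respectively. Using (3) with $c^\pm=y^\pm/H$, and then (4), we find

$$X\le2H\Gamma+3H^2K+4H\sum\Delta\le4H\Gamma+3H^2K.$$

Substitute this into the definition of $\Gamma$ and use $4H\theta\le1/2$. With Lemma 14, we obtain

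$$\Gamma\le6\theta H^2K+\frac{12J\lambda}\theta\le66\,H^2\lambda\sqrt{SAK}.$$

*Regret.* Let $Z_k$ be the reward collected in episode $k$. Over that episode, the terms $\xi^++\Delta$ sum to the upper bound at its first node minus $Z_k$. Lemma 14, (3) and (4) give

$$\sum_{k=1}^K\big(V_1^*(s_1^k)-Z_k\big)\le\sum(\xi^++\Delta)\le\frac32\Gamma\le99\,H^2\lambda\sqrt{SAK}.$$

Each node is visited at most once per episode, so $\pi^k$ is given by the candidate actions at the start of episode $k$. By the Azuma–Hoeffding inequality, with probability at least $1-e^{-\lambda}$,

$$\sum_{k=1}^K\big(Z_k-V_1^{\pi^k}(s_1^k)\big)\le H\sqrt{K\lambda/2}\le H^2\lambda\sqrt{SAK}.$$

Adding the last two displays proves the bound. The total failure probability is at most $(2HK+1)e^{-\lambda}\le\delta$. ∎
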